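# How Much Is the Value Function Worth in Belief State Approximation for POMDPs?

Claude

*Autonomous unpublished manuscript*

## Abstract

A projection scheme for monitoring a POMDP does two things. It discards all but a few marginals of the belief state, and it *completes* those marginals to a joint distribution. We ask how the completion should be chosen, and how much it helps to know the value function when choosing it. Suppose the marginals always suffice to select a plan within $\varepsilon$ of optimal. We determine the worst-case loss of four kinds of monitor, up to factors independent of $\varepsilon$, the horizon and the discount factor. Under the usual clique-tree projection with $m$ marginals, stage $t$ contributes $\varepsilon^{1/m^{t+1}}$. A completion built from the minimum of the marginals reduces this to $\lambda^{t+1}\varepsilon$, where $\lambda$ is the number of states divided by the size of the smallest marginal. No completion chosen independently of the POMDP does better. For a monitor designed from the value function the optimum is $\lambda^{t}\varepsilon$, so the value function is worth exactly one stage. For a monitor designed from the whole model it is $\varepsilon$.

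## 1 Introduction

An agent executing a policy for a partially observable Markov decision process (POMDP) must track a belief state, which is exponentially large in the number of state variables. Boyen and Koller [3] reduce this cost by keeping only a few marginals. Poupart and Boutilier [9, 10] argue that the approximation should be judged by its effect on decisions. They use the value function to bound that effect and to choose the marginals.

Marginals alone cannot be updated, so a joint distribution has to be rebuilt from them at each stage. In all of this work it is the maximum entropy distribution, which for disjoint marginals is their product. Yet the linear programs of [9] use only the fact that the marginals are preserved. Their bounds would be the same for a different completion. This raises two questions. Is the product a good completion for making decisions? And how much can be gained by letting the value function direct the choice?

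To separate the cost of a completion from the cost of forgetting correlations, we compare it with the *intrinsic loss* $\varepsilon$ of the scheme. This is the worst-case regret of the best rule that picks a conditional plan after seeing only the marginals. We show that the worst-case loss over $k$ stages is of order $\sum_{t<k}\gamma^t a_t$, with $a_t$ as follows.

| Monitor | $a_t$ | Theorems |
|---|---|---|
| Clique-tree projection | $\varepsilon^{1/m^{t+1}}$ | 1 |
| Best completion chosen without seeing the POMDP | $\min(1,\lambda^{t+1}\varepsilon)$ | 2, 3 |
| Best monitor designed from the value function | $\min(1,\lambda^{t}\varepsilon)$ | 2, 3 |
| Best monitor designed from the whole model | $\varepsilon$ (for $t\ge1$) | 4 |

The first row says that projection takes an $m$-th root of the error at every stage. The next two rows are attained by a new completion that uses the same clique tree. They also show that the value function can postpone the growth of the error by one stage but cannot slow it. This remains true if the value function is used to choose a different scheme at each stage.

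Earlier guarantees are of two kinds. McAllester and Singh [8] bound the loss in terms of $L_1$ or KL error in the belief state. Subramanian et al. [14] use errors in predicted rewards and transitions, and Kutay et al. [5] use total variation quantization error. Such errors can be large when $\varepsilon$ is arbitrarily small. The switch-set bounds of [9, 10] are value-directed, but they charge each possible change of plan at its worst state, and they need not tend to zero with $\varepsilon$ (Section 5). Poupart, Ortiz and Boutilier [11], studying sampling, note that their analysis gives no useful bound after a second change of plan. Our upper bounds tend to zero with $\varepsilon$ and require no mixing or positivity assumption.

For a single stage, the cost of assuming independence has been studied as a ratio of expected costs [1] and as a bias in an expectation [7]. Maximum entropy is known to be minimax for logarithmic loss [4]. We know of no earlier rates for the regret considered here.

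## 2 POMDPs and Monitoring with Marginals

### 2.1 Plans and Regret

A state assigns values to $n$ variables with finite domains, each containing $0$ and $1$. There are $N$ states. Stages are counted forward, $t=0,\dots,k-1$, with $1\le k\le\infty$. The discount factor satisfies $\frac12\le\gamma\le1$, with $\gamma<1$ if $k=\infty$. A POMDP has finitely many actions and observations, rewards $R_t(s,a)\in[-1,1]$, and an initial belief $b_0$. Its rewards and dynamics may depend on the stage. Put
$$H_t=\sum_{t\le i<k}\gamma^i .$$
Then $H_t\le3H_{t+1}$ whenever $t+1<k$.

A conditional plan starting at stage $t$, possibly randomized, has a vector $\alpha$ of expected returns, discounted from $t$. The optimal value is $V_t(b)=\max_\alpha b\cdot\alpha$, and the *regret* of a plan is $\rho_t(b,\alpha)=V_t(b)-b\cdot\alpha$. Let $\aleph_t$ contain the vectors of the deterministic plans that are optimal at some belief, each labeled with its first action. By *the value function* we mean the sets $\aleph_t$.

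Write $Q_t(c,a)$ for the optimal value at belief $c$ with first action $a$, and $\tau(c,a,z)$ for the Bayesian update. An action is *greedy* at $c$ if $Q_t(c,a)=V_t(c)$. If a plan starts with $a$ and continues with $\alpha_z$ after observation $z$, Bellman's equation gives
$$\rho_t(c,\alpha)=\big[V_t(c)-Q_t(c,a)\big]+\gamma\sum_z\Pr(z\mid c,a)\,\rho_{t+1}\big(\tau(c,a,z),\alpha_z\big).\tag{1}$$

### 2.2 Projection Schemes

We fix a scheme $S$ that is *practical* in the sense of [9], meaning that it has a clique tree. Its maximal subsets $C_1,\dots,C_m$ cover the variables. They are ordered so that each *separator* $I_i=C_i\cap(C_1\cup\dots\cup C_{i-1})$, $i\ge2$, lies in an earlier subset. We assume that every subset omits at least two variables.

Let $d$ and $d_{\min}$ be the largest and smallest numbers of joint values of a subset, and put
$$\lambda=N/d_{\min}.$$
Thus $n\ge3$, $m\ge2$, $\lambda\ge4$ and $\gamma\lambda\ge2$. Let $\omega\le m-1$ be the number of distinct separators. For a partition, $\omega=1$.

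Write $\xi_C$ for the marginal of a measure $\xi$ on $C$, so that $\xi_\emptyset$ is its total mass. We use the following standard fact [6]. If a signed measure $\xi$ has nonnegative marginals on all the $C_i$, then
$$S(\xi)(s)=\frac{\prod_{i=1}^m\xi_{C_i}(s)}{\prod_{i=2}^m\xi_{I_i}(s)}\qquad(0/0=0)$$
is a nonnegative measure with those same marginals. For a belief $b$, this $S(b)$ is the usual projection.

The *class* $[b]$ is the convex set of beliefs having the same marginals as $b$ on every $C_i$. The *intrinsic loss* of the scheme is
$$\varepsilon_S=\sup_t\ \sup_{K}\ \min_\alpha\ \max_{b\in K}\rho_t(b,\alpha),$$
where $K$ ranges over classes and $\alpha$ over randomized plans. We fix a minimizer $\alpha^\circ_t(K)$ and call it the *minimax plan*. It can be taken to be a mixture of members of $\aleph_t$, because by the minimax theorem every plan is dominated componentwise by such a mixture.

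Projecting once and following the chosen plan is one way to pick a plan from the marginals. So $\varepsilon_S$ is at most the largest one-stage bound $B$ of [9]. Throughout, $\varepsilon\in(0,1]$ is an upper bound on $\varepsilon_S$.

### 2.3 Monitors

A *monitor* remembers only the stage and a class, initially $[b_0]$. Holding $K$ at stage $t$, it deterministically selects a *completion* $c\in K$. It also selects an action $a$, possibly at random. After observing $z$ it retains $[\tau(c,a,z)]$. If $z$ has probability zero under $c$, it retains an arbitrary fixed class. Its *loss* $L$ is $V_0(b_0)$ minus its expected return.

We distinguish monitors by what their design may depend on.

- An *oblivious* monitor has a completion rule that is independent of the POMDP, and acts greedily at $c$. *Projection* is the case $c=S(b)$, $b\in K$.
- A *value-directed* monitor may base both of its rules on the rewards and the value function.
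- A *model-directed* monitor may base them on the whole POMDP, including $b_0$.

All of them use the true dynamics in the update $\tau$.

To bound the loss, let $\alpha^j_t(K)$ be the plan that runs the monitor for $j$ stages from $K$ and then follows the minimax plan of the class it holds. If the horizon ends first, the plan simply stops. Put
$$D_j=\sup_{t,b}\rho_t\big(b,\alpha^j_t([b])\big).$$
Then $D_0\le\varepsilon$. Since this plan agrees with the monitor for $j$ stages,
$$L\le D_j+2H_j\qquad(j\le k).\tag{2}$$

## 3 Error Bounds for Projection

A monitor makes its later choices with the completion $c$ in mind, while the true belief may be any $b\in[c]$. The issue is whether a plan that is nearly optimal at $c$ must be nearly optimal at $b$. This depends on how far $c$ can underestimate a probability.

### 3.1 From the Completion to the Rest of Its Class

The first lemma is the familiar reflection argument for the Minkowski symmetry of a convex set [2].

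**Lemma 1.** *Let $b,c\in K$ satisfy $b\le\Lambda c$ componentwise, with $\Lambda>1$. If $y\cdot h\ge0$ for all $y\in K$, then $b\cdot h\le\Lambda\,c\cdot h$.*

*Proof.* Take $y=(\Lambda c-b)/(\Lambda-1)$, which belongs to $K$. ∎

For projection no single $\Lambda$ works for all beliefs. However, every belief is close to one for which $\Lambda$ is under control.

**Lemma 2.** *Let $c=S(b)$ and $0<p\le1$. There is $b'\in[b]$ with $\|b-b'\|_1\le4p$ and $b'\le(N+1)p^{1-m}c$.*

*Proof.* Set $I_1=\emptyset$. On the support of $b$, let $u_i=b_{C_i}/b_{I_i}$, so that $c=\prod_iu_i$. The sum $\sum_s b(s)/u_i(s)$ over this support is at most the number of joint values of $C_i\setminus I_i$. These $m$ numbers have product $N$.

Let $E=\{s:b(s)>Np^{1-m}c(s)\}$ and $q=b(E)$. Apply Hölder's inequality on $E$ to the factorization
$$b=(bc)^{1/(m+1)}\prod_{i=1}^m(b/u_i)^{1/(m+1)}.$$
It gives
$$q^{m+1}\le N\sum_{s\in E}b(s)c(s)\le Nq\,c(E)\le q^2p^{m-1}.$$
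Hence $q\le p$.

Let $\xi$ equal $b$ on $E$ and $pb$ elsewhere. Its mass is at most $2p$. Since $pb\le\xi\le b$, the formula for $S$ gives $S(\xi)\le p^{1-m}c$.

Put $b'=b-\xi+S(\xi)$. This is a belief in $[b]$ within distance $4p$ of $b$. The measure $b-\xi$ vanishes on $E$ and is at most $Np^{1-m}c$ elsewhere, which gives the stated bound on $b'$. ∎

### 3.2 Repeated Projection

Define
$$e_j=\varepsilon^{1/m^j},\qquad \Phi=\sum_{t<k}\gamma^te_{t+1},\qquad A=\big(12(N+1)\big)^{1/(m-1)}.$$

**Theorem 1.** *Projection has loss $L\le18A\,\Phi$ on every POMDP with $\varepsilon_S\le\varepsilon$. There is a stationary two-action POMDP with $\varepsilon_S\le\varepsilon$ on which $L\ge\Phi/(192\,\omega)$.*

For fully factored binary variables, $A<11$ and $\omega=1$, so the two bounds match up to absolute constants.

*Proof of the upper bound.* Fix a stage $t$, a belief $b$ and $0\le j<k$. Put $K=[b]$, $c=S(b)$ and
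$$h=\alpha_t^j(K)-\alpha_t^{j+1}(K)+D_j,$$
where the scalar is added to every component. This vector has three properties.

- For $y\in K$ we have $y\cdot h\ge\rho_t(y,\alpha^{j+1}_t(K))\ge0$, by the definition of $D_j$.
- We have $c\cdot h\le\rho_t(c,\alpha_t^{j+1}(K))+D_j\le2D_j$, by (1) and greediness.
- Every component of $h-D_j$ is at most $2H_j$ in absolute value, because the two plans agree for $j$ stages.

Take $b'$ from Lemma 2. The third property gives $b\cdot h\le b'\cdot h+8pH_j$, and Lemma 1 bounds $b'\cdot h$. Therefore
$$D_{j+1}\le2(N+1)p^{1-m}D_j+8pH_j\qquad(0<p\le1).\tag{3}$$

Let $J$ be the number of indices $1\le j\le k$ with $Ae_j\le1$. It is finite, since $e_j$ increases to $1$. We claim that
$$D_j\le16Ae_jH_{j-1}\qquad(1\le j\le J).$$
For $j<J$ we may assume $D_j\le48Ae_jH_j$. For $j=0$ this follows from $D_0\le\varepsilon$, and otherwise from the induction hypothesis and $H_{j-1}\le3H_j$. Take $p=Ae_{j+1}$ in (3) and use $e_j=e_{j+1}^m$. Each of the two terms is then at most $8Ae_{j+1}H_j$, which proves the claim.

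If $J\ge1$, the claim gives $D_J\le16A\Phi$. Also $H_J\le A\Phi$, since $Ae_{t+1}>1$ for $J\le t<k$. Now apply (2). If $J=0$, use $L\le2H_0\le2A\Phi$. ∎

Our lower bounds each attack the monitor from one chosen stage onward. The next lemma converts them into sums.

**Lemma 3.** *If $a_t=e_{t+1}$, then $\sum_{t<k}\gamma^ta_t\le6\max_{t<k}a_tH_t$. If $a_t=\min(1/d,\lambda^tx)$ with $x>0$, the same holds with $3$ in place of $6$.*

*Proof.* Let $J$ count the indices $t<k$ with $a_t\le\frac14$ in the first case, and with $\lambda^tx\le1/d$ in the second. Among the first $J$ terms of the sum, each is at least twice its predecessor. If $J\ge1$, they therefore total at most $2a_{J-1}H_{J-1}$. Any remaining terms total at most $4a_JH_J$ in the first case and $a_JH_J$ in the second. ∎

*Proof of the lower bound in Theorem 1.* Let $\mathbf 1$ be the all-ones state. For each distinct separator, take the state that is $1$ on it and $0$ elsewhere, and let $\nu$ be uniform on these $\omega$ states.

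The POMDP has no informative observations. Under either action, $\mathbf1$ is absorbing and every other state moves to $\nu$. The action *safe* earns $0$, and *risky* earns $\theta-\mathbb 1[s=\mathbf 1]$, where
$$\theta=\frac{\varepsilon}{8\omega^2H_0}.$$
Always playing safe has regret at most $\theta H_0$, so $\varepsilon_S\le\varepsilon$.

Consider $x=(1-q)\nu+q\delta_{\mathbf1}$. No separator contains a maximal subset, so $x_{C_i}(\mathbf1)=q$. Also $x_{I_i}(\mathbf1)\ge1/\omega$. Thus $q'=S(x)(\mathbf1)$ satisfies
$$\omega q'\le(\omega q)^m\qquad\text{and}\qquad q'\le q.$$
The update of $S(x)$ is $(1-q')\nu+q'\delta_{\mathbf1}$, which has the same form as $x$.

Fix $r<k$ and start with $q=p$, where
$$p=\omega^{-1}(\theta/2)^{1/m^{r+1}}.$$
From stage $r$ on, the projected belief gives $\mathbf1$ probability at most $\theta/2$, so the monitor plays risky. The true probability is always $p\ge\omega^{-1}\sqrt{\theta/2}\ge2\theta$. Each risky action thus earns at most $-p/2$, while $V_0\ge0$. Hence $L\ge pH_r/2$.

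Given $t<k$, choose $r=\max(t,\lfloor H_0/2\rfloor)$. Then $r<k$ and $H_r\ge H_t/2$. Moreover $m^{r+1}\ge2(r+1)>H_0$, so $H_0^{1/m^{r+1}}\le2$. Since $16\omega^2\le16(m-1)^2\le4^m$, we obtain $p\ge e_{t+1}/(8\omega)$. It follows that $L\ge e_{t+1}H_t/(32\omega)$. Choose the best $t$ and apply Lemma 3. ∎

For a single decision, the worst-case loss of projection is thus of order $\varepsilon^{1/m}$. For an infinite horizon, $\Phi$ is governed by the stage near $\log_m\log(1/\varepsilon)$ at which $e_t$ becomes constant. For fixed $S$ and $\gamma<1$, the worst-case loss as $\varepsilon\to0$ is
$$\Theta\Big(\big(\log(1/\varepsilon)\big)^{-\log_m(1/\gamma)}\Big).$$

## 4 Value-Directed Completions

We state the bounds of this section in terms of
$$F(x)=\sum_{t<k}\gamma^t\min(1,\lambda^tx),\qquad F_d(x)=\sum_{t<k}\gamma^t\min(1/d,\lambda^tx).$$
Always $F_d(x)\ge F(x)/d$, and the two are equal when $\lambda^{k-1}x\le1/d$.

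### 4.1 The Min Completion

A product of several small marginals is far smaller than the probability that the marginals permit, and this is what Theorem 1 exploits. Instead we give each state a fixed share of its Fréchet upper bound. The idea of weighting an outcome by the largest probability it could have comes from Shtarkov's normalized maximum likelihood [12]. Here the marginals must also be restored exactly.

For $b\in K$, define
$$\hat c(s)=\frac1\lambda\min_i b_{C_i}(s),\qquad M(K)=\hat c+S(b-\hat c).$$

**Lemma 4.** *The min completion $M(K)$ depends only on $K$, belongs to $K$, and satisfies $b\le\lambda M(K)$ for every $b\in K$.*

*Proof.* Each joint value of $C_i$ extends to at most $\lambda$ states, so $\hat c_{C_i}\le b_{C_i}$. Hence $S(b-\hat c)$ is defined and nonnegative, and $M(K)$ has the marginals of $b$. Both terms depend only on those marginals. Finally, $b(s)\le\min_ib_{C_i}(s)=\lambda\hat c(s)$. ∎

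This completion does not require enumerating states. We have
$$\min_ib_{C_i}(s)=\int_0^1\prod_i\mathbb 1\big[b_{C_i}(s)>v\big]\,dv,$$
and the integrand takes at most $md$ nonzero forms. So $M(K)$ is a sum of at most $md+1$ measures that factor over the clique tree of $S$. It can be updated by running the usual clique-tree update on each of them.

**Theorem 2.** *Suppose $\varepsilon_S\le\varepsilon$.*

*(a) The oblivious monitor that uses the min completion has $L\le3F(\lambda\varepsilon)$.*

*(b) The value-directed monitor that uses the min completion, and draws its action as the first action of $\alpha^\circ_t(K)$, has $L\le9F(\varepsilon)$.*

*Proof.* Let $c=M(K)$ and $h=\alpha^\circ_t(K)-\alpha_t^{j+1}(K)+\varepsilon$. For all $y\in K$ we have $y\cdot h\ge\rho_t(y,\alpha_t^{j+1}(K))\ge0$. Lemmas 1 and 4 give, for $b\in K$,
$$\rho_t\big(b,\alpha_t^{j+1}(K)\big)\le\lambda\,c\cdot h\le\lambda\Big(\varepsilon+\rho_t\big(c,\alpha_t^{j+1}(K)\big)\Big).$$

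(a) The bracket in (1) is zero, so $D_{j+1}\le\lambda(\varepsilon+\gamma D_j)$. As $\gamma\lambda\ge2$, summing the geometric series gives $D_j\le3\gamma^{j-1}\lambda^j\varepsilon$ for $j\ge1$. Let $J$ count the $t<k$ with $\lambda^{t+1}\varepsilon\le1$. If $J\ge1$, then $D_J$ is at most three times the term $t=J-1$ of $F(\lambda\varepsilon)$, and $H_J$ is the sum of the later terms. Apply (2). If $J=0$, use $L\le2H_0$.

(b) The bracket in (1) has expectation at most $\rho_t(c,\alpha^\circ_t(K))\le\varepsilon$. So $D_{j+1}\le\lambda(2\varepsilon+\gamma D_j)$, and therefore
$$D_j\le(1+4/\gamma)(\gamma\lambda)^j\varepsilon\le9(\gamma\lambda)^j\varepsilon.$$
The plan $\alpha^j_t(K)$ now agrees in distribution with the monitor for $j+1$ stages, so $L\le D_j+2H_{j+1}$. Take $j$ to be the last stage with $\lambda^j\varepsilon\le1$. ∎

For an infinite horizon both bounds are of order $\varepsilon^{\log(1/\gamma)/\log\lambda}$. This is a power of $\varepsilon$, where projection achieves only a power of $1/\log(1/\varepsilon)$.

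### 4.2 Steering a Monitor

To show that these rates are optimal, we build a POMDP around a given monitor. The plan is to keep moving a dangerous event to wherever the completion puts little weight.

**Lemma 5.** *For $0<q\le1/(3d)$ there is a class $K(q)$ with the following property. For each $c\in K(q)$ there are a state $s$ and a belief $x\in K(q)$ such that $x(s)=q$ and $c(s)\le q/\lambda$.*

*Proof.* Let $C$ be a subset with $d_{\min}$ joint values. Let $Z$ consist of the $\lambda$ states that equal $1$ throughout $C$. Let $y$ spread mass $q$ uniformly on $Z$ and mass $1-q$ uniformly elsewhere, and put $K(q)=[y]$. Since $c(Z)=q$, some $s\in Z$ has $c(s)\le q/\lambda$.

We check that $y-q\delta_s$ has nonnegative marginals. On $C$ this is immediate. Any other maximal subset $C'$ omits a variable of $C$. So at least half of the states that agree with $s$ on $C'$ lie outside $Z$. Together they have mass at least $(1-q)/(2d)\ge q$.

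Now take $x=q\delta_s+S(y-q\delta_s)$. The second term vanishes on $Z$, so $x(s)=q$. ∎

The POMDPs we construct have no informative observations, and their two actions do not affect the dynamics. We first fix classes $K_t$ and numbers $q_t\in(0,1)$. Let $c_t$ be the monitor's completion of $K_t$. We then choose beliefs $x_t\in K_t$ and events $E_t$ such that
$$x_t(E_t)=q_t,\qquad \ell_t:=c_t(E_t)\le q_{t+1}.\tag{4}$$
Put $\ell_{-1}=q_0$ and define the distributions
$$\beta_t=x_t(\,\cdot\mid E_t),\qquad \nu_t=\frac{x_t-\ell_{t-1}\beta_t}{1-\ell_{t-1}}.$$
The initial belief is $x_0$. The transition into stage $t$ sends states in $E_{t-1}$ to $\beta_t$ and all other states to $\nu_t$. Induction gives two facts.

- The update of $c_{t-1}$ is $x_t$, so the monitor does hold $K_t$ at stage $t$.
- The true belief at stage $t$ is a mixture of $\beta_t$ and $\nu_t$, with weight at least $q_0$ on $\beta_t$.

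A *thinning stage* is one where $K_t=K(q_t)$, and where $x_t$ and $E_t=\{s_t\}$ come from Lemma 5. At such a stage, $\ell_t\le q_t/\lambda$.

### 4.3 The Value Function Is Worth One Stage

**Theorem 3.** *(a) For every oblivious monitor there is a POMDP with $\varepsilon_S\le\varepsilon$ and $L\ge F_d(\lambda\varepsilon)/24$.*

*(b) For every value-directed monitor there is a POMDP with $\varepsilon_S\le\varepsilon$ and $L\ge F_d(\varepsilon)/144$.*

*Proof of (a).* Fix $r<k$ and put
$$p=\min\Big(\frac1{3d},\frac{\lambda^{r+1}\varepsilon}4\Big),\qquad q_t=\frac p{\lambda^{\min(t,r)}},\qquad\theta=\frac{2q_r}\lambda\le\frac\varepsilon2 .$$
Make every stage a thinning stage, so that (4) holds. Rewards are zero before stage $r$. From then on, *safe* earns $0$ and *risky* earns $\theta-\mathbb 1[s=s_t]$.

For $t>r$, both $\beta_t$ and $\nu_t$ give $s_t$ probability at least $q_r-q_r/\lambda>\theta$. So, starting from any belief at any stage $t$, risky can be profitable only at stage $\max(t,r)$. Always playing safe therefore has regret at most $\theta$, and $\varepsilon_S\le\varepsilon$.

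The monitor plays risky at every $t\ge r$, since $c_t(s_t)\le\theta/2$. The true probability of $s_t$ is at least $p\ge2\theta$. Hence
$$L\ge pH_r/2\ge\min(1/d,\lambda^{r+1}\varepsilon)\,H_r/8.$$
Choose the best $r$ and apply Lemma 3. ∎

In (a) the rewards reveal the dangerous state. For (b) we must arrange that neither the rewards nor the value function depend on our choices.

*Proof of (b).* Fix $r<k$ and put
$$\eta=\frac\varepsilon4,\qquad p=\min\Big(\frac1{6d},\lambda^r\eta\Big),\qquad q=\frac p{\lambda^r}\le\eta .$$
Stages $t<r$ are thinning stages with $q_t=p/\lambda^t$. Stages $r,r+2,\dots$ are *decision stages*, with $q_t=q$. Stages $r+1,r+3,\dots$ are thinning stages with $q_t=2q$. Thinning stages carry no reward.

*Decision stages.* Fix two distinct variables $u$ and $w$. Let $\chi_v(s)$ be $+1$ if $s_v=1$ and $-1$ otherwise, and let $\pi=\prod_{v\ne w}\chi_v$. For $\sigma=\pm1$, define $x^\sigma$ as follows. The variables other than $w$ are uniform in $\{0,1\}$ subject to $\pi=\sigma$. Independently, $s_w$ is $1$ with probability $2q$ and $0$ otherwise.

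Every $C_i$ omits a variable other than $w$, so $x^+$ and $x^-$ lie in the same class. This is the class $K_t$. For a sign $\sigma=\sigma_t$ to be chosen later, take
$$x_t=x^\sigma,\qquad E_t=\{s_w=1,\ \chi_u=\sigma\}.$$
Then $x_t(E_t)=q$ and $c_t(E_t)\le c_t(s_w=1)=2q$. So (4) holds at every stage.

The actions are $a=\pm1$, with rewards
$$R(s,a)=\eta\,a\,\pi(s)+\frac14\Big(a\,\chi_u(s)-\frac{\mathbb 1[s_w=1]}{1-2q}\Big)\in[-1,1].$$

*The value function does not depend on our choices.* The action $\sigma$ has expected reward
$$\eta-\frac q{2(1-2q)}$$
under both $x_t$ and $\beta_t$, and hence also under $\nu_t$. Its advantage over $-\sigma$ is $2\eta\sigma\pi+\sigma\chi_u/2$. This has expectation $2\eta$ under $x_t$ and $2\eta+\frac12$ under $\beta_t$. Under $\nu_t$ the expectation is
$$2\eta-\frac{\ell_{t-1}}{2(1-\ell_{t-1})}>0,$$
since $\ell_{t-1}\le q\le\eta\le\frac14$.

Consequently, from any state at any stage, the action $\sigma_{t'}$ is strictly best at each later decision stage $t'$, and it always has the same expected reward. So $\aleph_t$ consists of the two vectors $R_t(\cdot,a)+\kappa_t$, labeled $a=\pm1$. The constant $\kappa_t$ is independent of all the signs and all the states chosen through Lemma 5. The monitor's rules are therefore fixed before we make those choices, as the construction requires.

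*The intrinsic loss.* The expectation of $\chi_u$ is constant on each class. At a decision stage, play its sign, and play $\sigma_{t'}$ at later decision stages. This has regret at most $2\eta$ throughout the class. At a thinning stage the same continuation has no regret. Thus $\varepsilon_S\le\varepsilon$.

*The monitor's loss.* At each decision stage, choose $\sigma_t$ so that the monitor, holding $K_t$, plays $-\sigma_t$ with probability at least $\frac12$. Under the true belief this action costs at least $p/2$ relative to $\sigma_t$. Therefore
$$L\ge\frac p4\sum_{j\ge0,\ r+2j<k}\gamma^{r+2j}\ge\frac{pH_r}8\ge\frac{\min(1/d,\lambda^r\varepsilon)\,H_r}{48}.$$
Choose the best $r$ and apply Lemma 3. ∎

Theorems 2 and 3 match up to a factor $O(d)$, and up to absolute constants when $\lambda^k\varepsilon\le1/d$. The optimal loss is of order $F(\lambda\varepsilon)$ for oblivious monitors and $F(\varepsilon)$ for value-directed ones. The difference is exactly one stage of amplification.

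## 5 Illustrative Example

The POMDP of Theorem 1 has a simple reading for three binary variables monitored separately, so that $m=3$ and $\lambda=4$. A plant has three alarms. With probability $0.3$ all are on and the plant has failed. Otherwise all are off. A failure persists, and any other pattern of alarms clears at the next stage. Operating the plant earns a small amount $\theta$, less a cost of $1$ if it has failed. The agent should never operate, and the intrinsic loss is at most $\theta H_0$.

If the agent's current failure probability is $q$, projection replaces it by $q^3$. The min completion replaces it by $q/4$. The table gives the first stage at which a greedy agent starts to operate.

| $\theta$ | Projection | Min completion |
|---|---|---|
| $10^{-6}$ | 2 | 9 |
| $10^{-12}$ | 2 | 19 |
| $10^{-40}$ | 3 | 65 |

Both agents store the same kind of information, namely three marginals. The one-stage switch-set bound $B$ is at least $1-\theta$ in every row, so it does not register the decrease in $\theta$.

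## 6 Framework Extensions

### 6.1 Choosing the Scheme from the Value Function

The search procedures of [9, 10] use the value function to choose the marginals themselves. Suppose a value-directed monitor may select its scheme at each stage, among all schemes as in Section 2.2 whose marginals have at most $d\le N/4$ entries.

Theorem 3(b) then holds with $\lambda=N/d$. The value function in its proof is fixed before any scheme is selected. Lemma 5 holds for each eligible scheme with this $\lambda$. The decision stages, including the bound on intrinsic loss, work for all eligible schemes at once. So searching the lattice of schemes cannot lower the worst-case growth rate below $N/d$.

### 6.2 Model-Directed Monitors

The amplification is not forced by the small memory of the monitor. It disappears if the completion is the distribution of the state conditional on that memory, a familiar device for agents with limited recall [13].

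**Theorem 4.** *Every POMDP with $\varepsilon_S\le\varepsilon$ has a model-directed monitor with $L\le\varepsilon H_1$. On some such POMDP, every monitor has $L\ge\varepsilon H_1$.*

*Proof.* Define the monitor forward in time. Let $K_t$ be the random class it holds at stage $t$. Let $c_t$ be the true distribution of the state given $K_t$, and act greedily at $c_t$ with fixed tie-breaking. In particular, $c_0=b_0$.

Given $K_{t-1}$ and the next observation $z$, the state has distribution $x_t=\tau(c_{t-1},a,z)$, and $K_t=[x_t]$. Hence $c_t=\mathbb E[x_t\mid K_t]$, which lies in $K_t$ by convexity. Averaging the inequality $V_t(x_t)\le x_t\cdot\alpha_t^\circ(K_t)+\varepsilon$ gives
$$\mathbb E\,V_t(x_t)\le\mathbb E\,V_t(c_t)+\varepsilon.$$
Greediness gives $\mathbb E\,V_t(c_t)=\mathbb E\,R_t+\gamma\,\mathbb E\,V_{t+1}(x_{t+1})$. Telescoping yields $L\le\varepsilon H_1$.

For the lower bound, give no reward at stage $0$. At each later stage, draw the state afresh and uniformly from $\{0,1\}^n$, and reveal its parity $\prod_v\chi_v$. The action $a=\pm1$ earns $\varepsilon a\prod_v\chi_v$. A random first action followed by optimal play has regret at most $\varepsilon$, so $\varepsilon_S\le\varepsilon$. The optimal return is $\varepsilon H_1$. Both parities give the same class, so every monitor earns $0$ in expectation. ∎

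Knowledge of $b_0$ alone does not account for this improvement. Prefixing a rewardless stage with a known state to the POMDP of Theorem 3(b) merely delays that construction by one stage.

## 7 Concluding Remarks

The choice of marginals and the choice of completion are separate design decisions. For decision making, the maximum entropy completion has a poor worst case, and replacing a product by a minimum attains the best rate available to an oblivious monitor. The value function improves on this by one stage. To stop the error from growing geometrically, the design must use the dynamics.

These are worst-case results, and they have limits. Since $\lambda$ is typically exponential in the number of variables, the upper bounds of Section 4 are informative only for very small $\varepsilon$. Theorem 3 shows that this is unavoidable. We make no efficiency claim for the minimax action rule or for the monitor of Theorem 4. Our monitors also do not remember which $\alpha$-vector they are executing, as the per-vector schemes of [9] do. An agent that stores its entire optimal plan needs no belief state at all.

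Two questions remain open. Theorem 3 uses stage-dependent dynamics and deterministic completions, and we do not know whether the rate $\lambda$ survives the removal of either condition. It would also be useful to know how little of the dynamics a tractable completion must consult in order to achieve additive loss.
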